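# A 2/3-Competitive Posted Pricing Policy for Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller has one item and faces $n$ buyers with i.i.d. values from a known distribution. The buyers arrive at independent uniform times in $[0,1]$, and the demand $n$ is chosen by an adversary and hidden from the seller. Gravin, Li and Wang introduced this model. They proved a competitive ratio of $(\ln 3)/2\approx0.549$ against the prophet and showed that $0.739$ is unattainable.

We give an explicit policy that is $2/3$-competitive for every demand and every value distribution. This exceeds $1-1/e$, the best ratio of a single price even when the demand is known. The policy uses quantiles and one further statistic of the distribution. For policies that use quantiles alone, we show that the optimal ratio lies between $0.64$ and $0.70$. Our main tool is a choice of thresholds under which the chance that the item is unsold is the same after any number $k\ge 2$ of arrivals. This reduces all demands $n\ge2$ to one inequality in two real variables. No proof requires a computer.

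## 1 Introduction

A seller who posts prices to buyers one at a time must weigh a sale now against a better sale later. The right balance depends on how many buyers are still to come. We ask how much is lost when that number has to be inferred during the sale.

**Prophet Inequality.** When the number of i.i.d. buyers is known, the best online policy secures a fraction $\alpha\approx0.745$ of the expected maximum value, and this constant is tight [5, 10]. One fixed price secures $1-1/e\approx 0.632$, which is also tight [6].

**Unknown Demand.** In the model of Gravin, Li and Wang [9], the seller knows only the distribution of each buyer's arrival time. A large demand reveals itself almost immediately. A small demand does not, and the same prices must work whether the first buyer is the only one or the first of many.

### 1.1 Our Setting

We work in the model of [9]. The arrival times $t_1<\dots<t_n$ are the order statistics of $n\ge1$ independent uniform points in $[0,1]$. The values $v_1,\dots,v_n$ are independent of the times and are drawn i.i.d. from a known distribution $\mathcal F$ on $[0,\infty)$ with mean $\mu\in(0,\infty)$. On seeing $(t_k,v_k)$, the algorithm either stops and collects $v_k$ or rejects the buyer for good. It is never told $n$, and it collects $0$ if it never stops. Its expected payoff is $\mathsf{ALG}(n)$.

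**Benchmarks and competitive ratios.** Let $\mathsf{OFF}(n)=\mathbb E[\max_k v_k]$, and let $\mathsf{ON}(n)\le \mathsf{OFF}(n)$ be the optimal online payoff when $n$ is known. Put
$$\gamma_{\mathsf{OFF}}=\inf_n\frac{\mathsf{ALG}(n)}{\mathsf{OFF}(n)},\qquad \gamma_{\mathsf{ON}}=\inf_n\frac{\mathsf{ALG}(n)}{\mathsf{ON}(n)}\ge\gamma_{\mathsf{OFF}}.$$
An algorithm is *$\gamma$-competitive* if $\gamma_{\mathsf{OFF}}\ge\gamma$ for every $\mathcal F$.

**Quantile policies.** Write $v_k=V(u_k)$, where $V$ is nonincreasing and the *quantile* $u_k$ is uniform on $[0,1]$. Small quantiles thus correspond to high values. At an atom of $\mathcal F$, the algorithm draws $u_k$ uniformly from the corresponding interval. A *quantile policy* decides using only the times, the quantiles and its own randomness, in the same way for every $\mathcal F$.

**Known Bounds.** To our knowledge, the best proven ratio is $(\ln3)/2\approx 0.549$, attained by a quantile policy [9, Theorem 2.2]. The same paper reports a numerical ratio above $0.61$ for demands $n\le100$, and exhibits a distribution on which every algorithm has $\gamma_{\mathsf{OFF}}<0.739$. It also gives an FPTAS for the optimal policy on a given $\mathcal F$, which does not by itself bound that policy's ratio.

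### 1.2 Related Work

Hill and Kertz [10] initiated the study of the i.i.d. prophet inequality, and Correa et al. [5] attained the optimal constant with quantile thresholds. Allaart [2] treated Poisson arrivals of known rate. Alijani et al. [1] and Giambartolomei et al. [7] considered a random horizon with a known distribution. All of these works assume that $n$ or its law is known. We follow [9] in comparing the algorithm with the prophet one quantile at a time.

Unknown demand with i.i.d. arrival times goes back to the secretary problem, where Bruss [3] proved a $1/e$ guarantee. His rule accepts the first record after a fixed time $t_0$. Given $k\ge1$ arrivals by time $t>t_0$, it is still running with probability $t_0/t$, whatever $k$ is. Our thresholds are designed to have an analogous invariance. Time cutoffs that depend on the number of arrivals appear in Gnedin's work on best choice [8], and in the work of Wästlund [11] and of Bruss and Yor [4] on selecting the last arrival. Our algorithm uses cutoffs of this kind near the end of the horizon.

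### 1.3 Our Results

**A $2/3$-competitive algorithm.** Our main result is the following.

**Theorem 1.1.** *Algorithm 1 satisfies $\mathsf{ALG}(n)\ge\frac23\,\mathsf{OFF}(n)$ for every $\mathcal F$ and every $n\ge1$.*

We describe the algorithm in Section 3 and analyze it in Section 4. As a consequence, the policy computed by the FPTAS of [9] has ratio at least $2/3-O(\varepsilon)$.

**Quantile threshold algorithms.** The main algorithm is built on a family of quantile policies, studied in Section 2. One member has ratio $2/3$ for all $n\ge2$. Another is $0.64$-competitive for all $n\ge1$, so it passes $1-1/e$ with the same access to $\mathcal F$ as the threshold rules of [9].

**Separation for quantile policies.** In Section 5 we show that no quantile policy is $0.70$-competitive. With known demand, such policies attain $\alpha\approx 0.745$ [5].

## 2 Quantile Threshold Algorithms

A threshold policy is given by functions $\theta_k:[0,1]\to[0,1]$. It accepts the first buyer $k$ with $u_k\le\theta_k(t_k)$. Let $f_n(q)$ be the probability that it accepts a quantile at most $q$ when the demand is $n$. With $q_\ell=\mathbf{Pr}[v>\ell]$, we have
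$$\mathsf{ALG}(n)=\int_0^\infty f_n(q_\ell)\,d\ell,\qquad \mathsf{OFF}(n)=\int_0^\infty\big(1-(1-q_\ell)^n\big)\,d\ell,\qquad \mu=\int_0^\infty q_\ell\,d\ell. \tag{1}$$

Let $P_k(t)$ be the probability that, in an instance with $k$ buyers, all of them arrive by time $t$ and are rejected. Conditioning on the last arrival gives
$$P_0=1,\qquad P_k(t)=k\int_0^tP_{k-1}(s)\,(1-\theta_k(s))\,ds. \tag{2}$$
Under demand $n$, the density of the event that buyer $k$ arrives at time $t$ and finds the item unsold is
$$w_{n,k}(t)=n\binom{n-1}{k-1}(1-t)^{n-k}P_{k-1}(t).$$
Hence
$$f_n(q)=\sum_{k=1}^n\int_0^1w_{n,k}(t)\min\{q,\theta_k(t)\}\,dt. \tag{3}$$

### 2.1 A family of thresholds

For $\beta\in[1,\frac32]$, the policy $\Pi_\beta$ has thresholds
$$\theta_1(t)=\min\{1,\beta t\},\qquad \theta_2(t)=1-\frac{t(1-t)}{P_1(t)},\qquad \theta_k(t)=\frac{2t}{k(3-2t)}\quad(k\ge3).$$
Here $P_1(t)=t-\beta t^2/2$ for $t\le1/\beta$, and $P_1(t)=1/(2\beta)$ afterwards. In particular,
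$$t(1-t)\le t-\tfrac{\beta}{2}t^2\le P_1(t)\le\tfrac1{2\beta}, \tag{4}$$
so $\theta_2\in[0,1]$. Put $y(t)=1-\frac23t$. For $k\ge3$ we have $y(t)\theta_k(t)=\frac{2t}{3k}$, and induction in (2) gives
$$P_k(t)=t^k\,y(t)\qquad\text{for all }k\ge2. \tag{5}$$
Thus, given any number $k\ge2$ of arrivals by time $t$, the item is unsold with probability exactly $y(t)$.

**Theorem 2.1.** *For every $n\ge2$, the policy $\Pi_\beta$ satisfies*
$$\mathsf{ALG}(n)\ge\tfrac23\,\mathsf{OFF}(n)-\tfrac{\kappa}{3}\,\mu$$
*with $\kappa=\frac49(\beta-1)$. For $\beta=\frac75$, the bound also holds with $\kappa=\frac2{25}$.*

**Corollary 2.2.** *The policy $\Pi_1$ has ratio at least $2/3$ for every $n\ge2$. The policy $\Pi_{7/5}$ is $0.64$-competitive.*

*Proof.* The first claim is immediate. For $\beta=\frac75$ and $n\ge2$, use $\mu\le\mathsf{OFF}(n)$ and $\frac23-\frac2{75}=0.64$. For $n=1$ and any $\beta$,
$$f_1(q)=\int_0^1\min\{q,\beta t\}\,dt=q-\frac{q^2}{2\beta}. \tag{6}$$
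At $\beta=\frac75$, this is at least $\frac9{14}q\ge0.64\,q$. ∎

The next two subsections prove Theorem 2.1.

### 2.2 Eliminating the demand

For $x\in[0,1]$ and $z\ge0$, define
$$\begin{aligned}D(x,z)={}&x\int_0^1(1-s)\min\{z,\beta s\}\,ds+x\int_0^1s\min\Big\{z\big(1-\tfrac{\beta xs}2\big),\ \big(1-\tfrac\beta2\big)s\Big\}\,ds\\&+\int_x^1\min\{z\,y(t),\tfrac13\}\,dt-\frac23\int_0^1\min\{z,s\}\,ds.\end{aligned}$$
The four terms account for the first buyer, the second buyer, all later buyers, and the prophet.

**Lemma 2.3.** *Let $X\sim\mathrm{Beta}(3,n-2)$ if $n\ge3$, and let $X=1$ if $n=2$. For every $q\in[0,1]$,*
$$f_n(q)-\tfrac23\big(1-(1-q)^n\big)\ \ge\ 2\,\mathbb E\big[D(X,q/X)\big].$$

*Proof.* We have $\min\{q,\theta_1(t)\}=\min\{q,\beta t\}$. By (4),
$$P_1\min\{q,\theta_2\}=\min\{qP_1,\ P_1-t+t^2\}\ge\min\big\{q(t-\tfrac\beta2t^2),\ (1-\tfrac\beta2)t^2\big\}=:g(t).$$
For $n=2$, the lemma now follows directly from (3).

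Let $n\ge3$ and $p(x)=n(n-1)(n-2)(1-x)^{n-3}$. We express every contribution as an integral against $p$. For the first two buyers and the prophet, use
$$n(1-t)^{n-1}=\int_t^1p(x)(x-t)\,dx,\qquad n(n-1)(1-t)^{n-2}=\int_t^1p(x)\,dx,$$
together with $1-(1-q)^n=\int_0^1n(n-1)(1-t)^{n-2}\min\{q,t\}\,dt$.

For $k\ge3$, put $b_k(t,x)=(k-1)(k-2)(t-x)^{k-3}$. Then
$$\int_0^tb_k(t,x)\,x\,dx=t^{k-1},\qquad \int_0^tb_k(t,x)\,\frac{x^2}3\,dx=\frac{2t^k}{3k}.$$
A minimum of integrals is at least the integral of the minimum. So (5) gives
$$P_{k-1}(t)\min\{q,\theta_k(t)\}=\min\Big\{q\,t^{k-1}y(t),\ \frac{2t^k}{3k}\Big\}\ge\int_0^tb_k(t,x)\min\Big\{qx\,y(t),\ \frac{x^2}3\Big\}\,dx.$$
The last minimum does not depend on $k$. By the binomial theorem,
$$\sum_{k=3}^n n\binom{n-1}{k-1}(1-t)^{n-k}\,b_k(t,x)=p(x).$$

Substitute into (3) and exchange the order of integration. The left side of the lemma is then at least $\int_0^1p(x)\Delta(x)\,dx$, where
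$$\Delta(x)=\int_0^x\Big[(x-t)\min\{q,\beta t\}+g(t)-\tfrac23\min\{q,t\}\Big]dt+\int_x^1\min\Big\{qx\,y(t),\ \frac{x^2}3\Big\}dt.$$
Setting $t=xs$ in the first integral shows that $\Delta(x)=x^2D(x,q/x)$. Finally, $x^2p(x)/2$ is the density of $X$. ∎

### 2.3 The two-variable inequality

We need two bounds on the function
$$h(q)=\frac{4q}{(2-\beta+\beta q)^2},\qquad q\in[0,1].$$
Their short proof is in Appendix A.

**Claim 2.4.** *For every $\beta\in[1,\frac32]$ we have $h(q)\le\frac1{\beta(2-\beta)}$. Moreover, $h(q)\le\beta+\eta-(\beta-1)q$ when $(\beta,\eta)$ is $(1,0)$, $(\frac75,\frac1{400})$ or $(\frac32,\frac1{20})$.*

**Lemma 2.5.** *For $\beta$ and $\kappa$ as in Theorem 2.1, we have $D(x,z)\ge-\kappa xz/6$ for all $x\in[0,1]$ and $z\ge0$.*

*Proof.* Each integrand that involves $\beta$ is a minimum of affine functions of $\beta$, so $D$ is concave in $\beta$. It therefore suffices to treat
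$$(\beta,\kappa)\in\big\{(1,0),\ (\tfrac75,\tfrac2{25}),\ (\tfrac32,\tfrac29)\big\}.$$
For $z\ge1$, the last term of $D$ is constant and the others are nondecreasing in $z$. Since also $D(x,0)=0$, we may assume $0<z\le1$.

*Case (A): $z\,y(x)\le\frac13$.* The first, third and fourth terms of $D$ equal
$$x\Big(\frac z2-\frac{z^2}{2\beta}+\frac{z^3}{6\beta^2}\Big),\qquad z\Big(\frac23-x+\frac{x^2}3\Big),\qquad-\frac23\Big(z-\frac{z^2}2\Big).$$
In the second term, the minimum equals $z(1-\beta xs/2)-(z-cs)^+$ with $c=(2-\beta+\beta xz)/2$. Since $\int_0^\infty s(z-cs)^+ds=z^3/(6c^2)$, the second term is at least
$$xz\Big(\frac12-\frac{\beta x}6\Big)-\frac{z^2}6\,h(xz). \tag{7}$$
This bound does not use the case assumption.

Adding the four terms and applying Claim 2.4, we obtain
$$\frac{6D(x,z)}z\ \ge\ (2-\beta)x^2+(2-\beta-\eta)z+\Big(\frac1{\beta^2}+\beta-1\Big)xz^2-\frac3\beta xz.$$
By the AM–GM inequality, the first three summands total at least $3Gxz$, where
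$$G^3=(2-\beta)(2-\beta-\eta)(\beta^{-2}+\beta-1).$$

- For $\beta=1$, we have $G=1$.
- For $\beta=\frac75$, we have $G^3>0.326>0.688^3$.
- For $\beta=\frac32$, we have $G^3=\frac{17}{80}>(\frac{16}{27})^3$.

In each case $3/\beta-3G\le\kappa$. Hence $D\ge-\kappa xz^2/6\ge-\kappa xz/6$.

*Case (B): $z\,y(x)>\frac13$.* Then $z>\frac13$ and $x<x^*$, where $x^*\in(0,1]$ solves $z\,y(x^*)=\frac13$.

The function $D(\cdot,z)$ is concave on $[0,x^*]$. Indeed, its first and third terms are affine there. Its second term is $x$ times a concave nonincreasing function of $x$, and such a product is concave.

So it suffices to check the endpoints. Case (A) covers $x^*$. At $x=0$,
$$D(0,z)=\frac{2z}3-\frac{(3z-1)^2}{12z}-\frac23\Big(z-\frac{z^2}2\Big)=\frac{(1-z)^2(4z-1)}{12z}\ge0.\qquad∎$$

*Proof of Theorem 2.1.* Lemmas 2.3 and 2.5 give $f_n(q)\ge\frac23(1-(1-q)^n)-\frac\kappa3q$. Integrate this using (1). ∎

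## 3 Algorithm Description

The policy $\Pi_1$ can miss the ratio $2/3$ only at $n=1$. Whether it does is determined by
$$\rho=\frac{\mathbb E[\min\{v_1,v_2\}]}{\mu}=\frac1\mu\int_0^\infty q_\ell^2\,d\ell\ \in(0,1],$$
which equals $1$ for a constant value. By (1) and (6), the policy $\Pi_\beta$ has
$$\mathsf{ALG}(1)=\mu\Big(1-\frac\rho{2\beta}\Big). \tag{8}$$

When $\rho>\frac23$, we therefore raise $\beta$ to $\frac32\rho$. By Theorem 2.1, this costs at most a small multiple of $\mu$ at the other demands. But a large $\rho$ also means that a typical value is worth taking when few buyers remain. We recover the loss with a *closing sale*: a buyer who arrives late enough is accepted whatever the value.

**Algorithm 1.**

1. Compute $\rho$. If $\rho\le\frac23$, run $\Pi_1$.
2. Otherwise, set $\beta=\frac32\rho$ and $T_k=1-\frac3{4(k+1)}$.
3. Let $K=\{3,4,\dots\}$ if $\rho\le\frac45$, and let $K=\{2,3,\dots\}$ if $\rho>\frac45$.
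4. Run $\Pi_\beta$, except that buyer $k$ is accepted unconditionally if $k\in K$ and $t_k\ge T_k$.

This is a posted pricing policy, with random tie-breaking at atoms. The price depends only on the time and on the number of arrivals so far.

## 4 Algorithm Analysis

*Proof of Theorem 1.1.* The first buyer is never offered the closing sale, so (8) settles $n=1$. If $\rho\le\frac23$, Corollary 2.2 settles all $n\ge 2$. Assume from now on that $\rho>\frac23$, so that $\beta=\frac32\rho$. We proceed in three steps.

**First Step.** We bound the gain from the closing sale for $n\ge3$. Let $B(n)$ be the expected payoff of $\Pi_\beta$. Theorem 2.1 states that
$$B(n)\ge\tfrac23\,\mathsf{OFF}(n)-\tfrac2{27}(3\rho-2)\,\mu. \tag{9}$$
With $w_{n,k}$ and $\theta_k$ referring to $\Pi_\beta$, define
$$m_{n,k}=\int_{T_k}^1w_{n,k}(t)\,dt,\qquad s_n=\int_{T_n}^1w_{n,n}(t)\,(1-\theta_n(t))\,dt.$$

**Claim 4.1.** *For $n\ge3$,*
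$$\frac{\mathsf{ALG}(n)-B(n)}\mu\ \ge\ s_n-(1-\rho)\Big(m_{n,n}+\sum_{k\in K,\ k<n}(n-k)\,m_{n,k}\Big).$$

*Proof.* Run both policies on the same input. Call buyer $k$ *late* if $k\in K$, $t_k\ge T_k$, and $\Pi_\beta$ reaches and rejects $k$. If nobody is late, the two payoffs agree.

Otherwise, let $k_1<\dots<k_r$ be the late buyers. Algorithm 1 collects $v_{k_1}$, while $\Pi_\beta$ collects either $0$ or some $v_j$ with $j>k_r$. Telescoping along $k_1,\dots,k_r$ shows that the difference of payoffs is at least
$$\sum_{k\text{ late}}\Big(v_k-\max_{j>k}v_j\Big),$$
where an empty maximum is $0$.

Condition on $\Pi_\beta$ reaching buyer $k\in K$ at time $t\ge T_k$. Write $\theta=\theta_k(t)$ and $i=n-k$. The current and future values are independent of this conditioning, so the expected contribution of buyer $k$ is
$$\int_0^\infty(q_\ell-\theta)^+d\ell-(1-\theta)\,\mathsf{OFF}(i),\qquad\text{where }\mathsf{OFF}(0)=0.$$
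Since $(q-\theta)^+\ge q(q-\theta)$, the integral is at least $(\rho-\theta)\mu$.

For $i=0$, the contribution is therefore at least $\mu\,[(1-\theta)-(1-\rho)]$.

For $i\ge1$, the inequality $1-(1-q)^i\le q+(i-1)q(1-q)$ gives $\mathsf{OFF}(i)\le\mu\,[1+(i-1)(1-\rho)]$. The contribution is then at least
$$-\mu(1-\rho)\big[1+(i-1)(1-\theta)\big]\ge-\mu(1-\rho)\,i.$$
Integrate against $w_{n,k}$ and sum over $k$. ∎

**Second Step.** We show that this gain covers the loss in (9). Put
$$Z_n=m_{n,n}+\sum_{k=3}^{n-1}(n-k)\,m_{n,k}.$$
By (5), neither $s_n$ nor $Z_n$ depends on $\beta$. The following estimates are proved in Appendix B.

**Claim 4.2.**

1. *$Z_n\le3s_n$ for all $n\ge3$.*
2. *$s_3\ge0.087$ and $Z_3\le0.182$, and $s_n\ge0.107$ for $n\ge4$.*
3. *If $\beta\ge\frac65$, then $(n-2)\,m_{n,2}\le\sigma_n$, where $\sigma_3=0.079$ and $\sigma_n=0.053$ for $n\ge4$.*

If $\rho\le\frac45$, the right side of Claim 4.1 is at least
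$$s_n-3(1-\rho)s_n=(3\rho-2)s_n\ge\tfrac2{27}(3\rho-2).$$

If $\rho>\frac45$, then $\beta>\frac65$, and it suffices to show that
$$s_n-(1-\rho)(Z_n+\sigma_n)\ge\tfrac2{27}(3\rho-2).$$
Both sides are affine in $\rho$, so we check the endpoints. At $\rho=1$, the inequality is $s_n\ge\frac2{27}$, which holds. At $\rho=\frac45$, it is $Z_n+\sigma_n\le5s_n-\frac4{27}$. For $n=3$, the left side is at most $0.261$ and the right side exceeds $0.286$. For $n\ge4$, use $Z_n\le 3s_n$ and $\sigma_n<0.065<2s_n-\frac4{27}$.

Together with (9), this proves the theorem for all $n\ge3$.

**Third Step.** It remains to treat $n=2$, where the target is
$$\tfrac23\,\mathsf{OFF}(2)=\tfrac23(2-\rho)\mu=\Big(\frac43-\frac{4\beta}9\Big)\mu.$$
The first buyer's term in (3) is $q-q^2/\beta+q^3/(3\beta^2)$. By the Cauchy–Schwarz inequality, $\int q_\ell^3\,d\ell\ge\rho^2\mu$. Since $\rho/\beta=\frac23$, the first buyer contributes at least $(1-\frac23+\frac4{27})\mu=\frac{13}{27}\mu$. We must show that the second buyer contributes at least
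$$\Big(\frac{23}{27}-\frac{4\beta}9\Big)\mu. \tag{10}$$

Suppose first that $\beta\le\frac65$. By (7) with $x=1$, the second buyer's term in (3) is at least $q(1-\beta/3)-q^2h(q)/3$. By Claim 2.4, the contribution is at least
$$\Big(1-\frac\beta3-\frac2{9(2-\beta)}\Big)\mu.$$
This is at least (10) exactly when $(4+3\beta)(2-\beta)\ge6$. The product decreases on $[1,\frac65]$ and equals $6.08$ at $\beta=\frac65$.

Suppose now that $\beta>\frac65$, so that the second buyer is offered the closing sale from time $T_2=\frac34$. The item stays unsold with probability $P_2(\frac34)=\frac9{32}$. The first buyer is accepted with probability $1-1/\beta+1/(3\beta^2)$. Hence the second buyer is accepted with probability
$$\frac1\beta-\frac1{3\beta^2}-\frac9{32}.$$
A value that passes a threshold has conditional mean at least $\mu$. So it suffices that
$$\frac{4\beta}9+\frac1\beta-\frac1{3\beta^2}\ge\frac{23}{27}+\frac9{32}.$$
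The right side is below $1.134$, and the left side exceeds $1.135$ at $\beta=\frac65$. The left side is increasing, because $\beta^{-2}-\frac23\beta^{-3}\le\frac13$ for $\beta\ge1$. This completes the proof. ∎

The constant is exact for Algorithm 1: for $v\equiv1$ and $n=1$, equation (8) gives $\mathsf{ALG}(1)=\frac23$.

## 5 Separation for Quantile Policies

A quantile policy behaves identically on all distributions. The adversary may therefore pair each demand with a different one.

**Theorem 5.1.** *No quantile policy is $0.70$-competitive, even if it is randomized and uses the entire history.*

*Proof.* Consider three weighted instances, with $\delta\to0$.

| Demand | Value | Weight | $\mathsf{OFF}$ |
|---|---|---|---|
| $1$ | $1$ | $9/8$ | $1$ |
| $2$ | $\mathbb I[u\le\frac12]$ | $1$ | $3/4$ |
| $3$ | $\delta^{-1}\,\mathbb I[u\le\delta]$ | $5/9$ | $3-O(\delta)$ |

The prophet's weighted payoff tends to $\frac{85}{24}$. In the third instance, the policy's payoff is at most the expected number of buyers it reaches, and we credit it with this number.

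Under demand $n$, the first $k$ arrival times have joint density $\frac{n!}{(n-k)!}s^{n-k}$, where $s=1-t_k$. The weighted payoff is therefore at most the integral, over histories with Lebesgue measure, of the following rewards.

| Buyer | For being reached | For being accepted |
|---|---|---|
| $1$ | $\frac53s^2$ | $\frac98+2s\,\mathbb I[u\le\frac12]$ |
| $2$ | $\frac{10}3s$ | $2\,\mathbb I[u\le\frac12]$ |
| $3$ | $\frac{10}3$ | $0$ |

Let $U_k(s)$ be the optimal future reward after $k$ rejections with time $s$ left. Backward induction gives $U_2(s)=\frac{10}3s$ and
$$U_1(s)=\int_0^s\Big(5r+\max\{1,\tfrac53r\}\Big)dr=\begin{cases}s+\frac52s^2,&s\le\frac35,\\[2pt] \frac{10}3s^2+\frac3{10},&s\ge\frac35.\end{cases}$$
The total reward is at most
$$\int_0^1\Big[\tfrac53s^2+U_1(s)+\tfrac12\big(\tfrac98-U_1(s)\big)^++\tfrac12\big(\tfrac98+2s-U_1(s)\big)^+\Big]ds.$$
We have $\int_0^1U_1=\frac{304}{225}$. The first positive part is supported on $[0,\frac12]$ and integrates to $\frac13$. The second is supported on $[0,\frac3{20}(2+\sqrt{15})]$ and integrates to less than $0.804$. The total is thus below
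$$\tfrac59+\tfrac{304}{225}+\tfrac16+0.402<2.476<0.70\cdot\tfrac{85}{24}.\qquad∎$$

## 6 Open Questions and Future Work

We have not determined the optimal ratio for unknown demand. It lies between $2/3$ and the upper bound $0.739$ of [9]. By Theorem 5.1, reaching $0.70$ requires more information about $\mathcal F$ than quantile comparisons provide. It would be interesting to know whether a few statistics such as $\rho$ suffice.

For quantile policies, the optimum lies between $0.64$ and $0.70$, and we do not know whether it reaches $2/3$. Another direction is a guarantee for $\gamma_{\mathsf{ON}}$ that is stronger than the bound $2/3$ inherited from $\gamma_{\mathsf{OFF}}$.

## A Proof of Claim 2.4

The first bound is the AM–GM inequality $(2-\beta+\beta q)^2\ge4\beta(2-\beta)q$.

For the second, put $d=\beta-1$. Expanding both sides verifies that
$$4q-(\beta-dq)(2-\beta+\beta q)^2=\beta(1-q)^2\big(d\beta q-(1-d)^2\big).$$
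For $d=0$ the right side is nonpositive, as required.

For $d\in\{\frac25,\frac12\}$, it is positive only when $q>q_0:=(1-d)^2/(d\beta)$. On $[q_0,1]$ we have
$$(1-q)^2(q-q_0)\le\frac4{27}(1-q_0)^3=\frac4{27}\Big(\frac{3d-1}{d\beta}\Big)^3,\qquad 2-\beta+\beta q\ge\frac{1-d}d.$$
Therefore
$$h(q)-(\beta-dq)\le\frac4{27}\cdot\frac{(3d-1)^3}{\beta(1-d)^2}.$$
This equals $\frac4{1701}<\frac1{400}$ for $d=\frac25$, and $\frac4{81}<\frac1{20}$ for $d=\frac12$. ∎

## B Proof of Claim 4.2

**The last buyer.** By (2) and (5), for $n\ge3$,
$$s_n=P_n(1)-P_n(T_n)=\frac13-T_n^{\,n}\,y(T_n),\qquad m_{n,n}=s_n+\frac{2\,(1-T_n^{\,n+1})}{3(n+1)}. \tag{11}$$

**Buyers $3\le k<n$.** Put $i=n-k$. The event $t_k\ge T_k$ requires at least $i+1$ arrivals after $T_k$. By (5) and a union bound,
$$m_{n,k}\le y(T_k)\binom{k+i}{i+1}\Big(\frac3{4(k+1)}\Big)^{i+1}.$$
For $i=1$, the right side equals
$$\frac3{64}\Big(2+\frac1n-\frac3{n^2}\Big)\le\frac3{64}\cdot\frac{25}{12}=\frac{25}{256}=:c_1.$$

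For $i\ge2$, we use three facts: $y(T_k)\le\frac{11}{24}$, $k(k+2)\le(k+1)^2$, and $\frac{k+j}{k+1}\le\frac{j+3}4$ for $j\ge3$. They give
$$i\,m_{n,k}\le c_i:=\frac{11}{24}\cdot\frac{i\,(3/4)^{i+1}}{(i+1)!}\prod_{j=3}^i\frac{j+3}4.$$
Here $c_2=\frac{33}{512}$, and for $i\ge2$,
$$\frac{c_{i+1}}{c_i}=\frac3{16}\cdot\frac{i+1}i\cdot\frac{i+4}{i+2}\le\frac{27}{64}.$$
Consequently
$$Z_n-m_{n,n}\le\sum_{i=1}^{n-3}c_i\le\frac{25}{256}+\frac{33}{296}<0.21.$$

**Small $n$.** Equation (11) and the partial sums of the $c_i$ give the following bounds. They imply parts 1 and 2 for $n\le6$.

| $n$ | $T_n$ | $s_n\ge$ | $m_{n,n}\le$ | $Z_n-m_{n,n}\le$ |
|---|---|---|---|---|
| 3 | 13/16 | 0.087 | 0.182 | 0 |
| 4 | 17/20 | 0.107 | 0.182 | 0.098 |
| 5 | 7/8 | 0.119 | 0.181 | 0.163 |
| 6 | 25/28 | 0.128 | 0.181 | 0.190 |

**Large $n\ge7$.** Put $a=\frac1{n+1}\le\frac18$. Using $-\ln(1-x)\ge x+x^2/2$, we get
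$$-\ln T_n^{\,n}\ge\tfrac34(1-a)\big(1+\tfrac38a\big)\ge0.687,$$
so $T_n^{\,n}<0.504$. Since $y(T_n)\le\frac{19}{48}$, equation (11) gives $s_n\ge0.133$.

The sequence $T_n^{\,n+1}=\big(1-\frac{3/4}{n+1}\big)^{n+1}$ increases with $n$, so it is at least $(13/16)^4>0.43$. Hence
$$Z_n\le s_n+\frac{0.57}{12}+0.21<s_n+0.26<3s_n.$$
This completes parts 1 and 2.

**The second buyer.** If $\beta\ge\frac65$, then $P_1\le\frac5{12}$ by (4). Therefore
$$(n-2)\,m_{n,2}\le\tfrac5{12}\,n(n-2)\,4^{1-n}.$$
The right side equals $\frac5{64}<0.079$ at $n=3$ and $\frac5{96}<0.053$ at $n=4$, and it decreases thereafter. This proves part 3. ∎
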